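# Exact Condition for Push-Pull Algorithm Over Time-Varying Unbalanced Topologies to Solve Nonsmooth Problems Subject to Multiple Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The push-pull algorithm of Liu, Yu, Wen and Zheng handles nonidentical local constraints over time-varying unbalanced digraphs. It has the step-sizes and the rate of a subgradient method, yet its analysis requires smooth objective functions. This paper determines when smoothness can be removed. Each subgradient acts on the network with a total weight that does not depend on the problem. If an agent's weights are nonnegative, its objective may be an arbitrary convex function, and both the convergence property and the rate are preserved. On periodic networks this condition is also necessary: a single negative weight yields a piecewise linear problem on which all agents converge to a non-optimal point from an open set of initial states. A fixed amount of momentum is shown to restore convergence on every uniformly jointly strongly connected sequence. For intermittent communication, the exact threshold on the communication period and the momentum is obtained in closed form.

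**Index Terms:** Nonsmooth convex optimization, push-pull algorithm, time-varying unbalanced directed topologies, nonidentical local constraints.

## I. Introduction

Many objectives in distributed estimation and learning, such as absolute deviations and hinge losses, are convex but not differentiable. Distributed subgradient methods treat them over balanced graphs [2]. Over unbalanced graphs they are combined with push-sum normalization [3], eigenvector estimation [4], or an epigraph reformulation [5].

The push-pull/AB mechanism [6], [7] needs none of these devices. It mixes the states with row stochastic matrices and tracks the gradients with column stochastic matrices. It was extended to time-varying graphs in [8] and to a common constraint set in [9]. Liu, Yu, Wen and Zheng [1] placed a decaying step-size inside the tracker and thereby handled nonidentical set and inequality constraints. All of these results assume Lipschitz gradients. The tracking method in [10] allows a common nonsmooth term, but tracks only the smooth part. Subgradients themselves are tracked in [11], for a fixed symmetric doubly stochastic matrix. Table I gives an overview.

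**Table I. Overview of related results**

| References | Tracking | Nonsmooth local objectives | Nonidentical constraints | Unbalanced | Time-varying |
|---|---|---|---|---|---|
| [3] | × | √ | × | √ | √ |
| [4] | × | √ | √ | √ | × |
| [5] | × | √ | √ | √ | √ |
| [8]–[10], [13] | √ | × | × | √ | √ |
| [11] | √ | √ | × | × | × |
| [1] | √ | × | √ | √ | √ |
| This work | √ | √ | √ | √ | √ |

For linearly convergent push-pull methods, the role of smoothness is clear. The algorithm in [1], however, uses decaying step-sizes, and its rate $\mathcal O(\ln t/\sqrt t)$ is the one obtained in [3] and [4] without differentiability. This suggests the following question: *on which networks, and at which agents, may its gradients be replaced by subgradients?* The argument in [1] cannot decide this, because it makes the tracking error summable, whereas with subgradients this error can remain as large as the step-size.

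The answer is given by the signs of certain weights. For periodic networks without momentum, these are the phase weights introduced by Wang, He, Alghunaim and Yuan [13], following the static analysis in [12]. There, their squares measure the effect of gradient noise on smooth unconstrained problems. The contributions of the present paper are as follows.

First, the convergence and rate theorems of [1] are extended, under constraint regularity, to arbitrary convex constraint functions and to arbitrary convex objectives at every agent with nonnegative weights. In particular, no smoothness is needed on any static digraph.

Second, the sign condition is proved necessary on every periodic network. The difficulty is that subgradients, unlike noise, cannot be prescribed as functions of time: they must come from one fixed convex function. We construct a piecewise linear function that makes an agent's own state count time.

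Third, averaging the subgradients before they enter the tracker is shown to make all weights nonnegative. Such momentum is known from smooth stochastic optimization [14], [15]. Here it decides whether the limit is optimal, and the required amount is found exactly for intermittent communication.

Section II collects preliminaries, and Section III states the problem, the algorithm and the main theorems. Section IV proves the theorems, Section V gives examples, and Section VI concludes. The intermediate results are proved in the Appendix.

## II. Preliminaries

### A. Notations

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $e_k$ is a standard unit vector. The projection onto a closed convex set $Y$ is $\Pi_Y$, and $a^+=\max\{a,0\}$. Subscripts index agents, and superscripts index coordinates of the decision variable. Given $y_1,\dots,y_N\in\mathbb R^n$, the matrix with these rows is denoted by $y$, and $w^Ty$ is identified with $\sum_iw_iy_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

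### B. Graph Theory

The graph of a nonnegative matrix has an edge from $j$ to $i$ when its $(i,j)$ entry is positive. A graph sequence is uniformly jointly strongly connected with window $H$ if the union of any $H$ consecutive graphs is strongly connected.

**Assumption 1.** The $N\times N$ matrices $A(t)$ are row stochastic and the matrices $B(t)$ are column stochastic. Their diagonals are positive, and their nonzero entries are at least $\nu>0$. The graphs of each sequence are uniformly jointly strongly connected with window $H$.

The network has *period* $P$ if $A(t+P)=A(t)$ and $B(t+P)=B(t)$ for all $t$. Write $\Phi_B(t,r)=B(t-1)\cdots B(r)$, with $\Phi_B(r,r)=I$, and define $\Phi_A$ likewise.

### C. Useful Lemmas

**Lemma 1** ([3], [5]). Under Assumption 1, there are stochastic vectors $\pi(t)$ and constants $C_0,\theta>0$ and $\lambda_0\in(0,1)$, the constants depending only on $N,H,\nu$, such that for $t\ge r\ge0$:

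(a) $|[\Phi_A(t,r)]_{ij}-\pi_j(r)|\le C_0\lambda_0^{t-r}$, $\pi_j(r)\ge\theta$, and $\pi(t)^T=\pi(t+1)^TA(t)$.

(b) $\|\Phi_B(t,r)z\|\le C_0\lambda_0^{t-r}\|z\|$ whenever $\mathbf 1^Tz=0$. All entries of $\mu(t)=\Phi_B(t,0)\mathbf 1/N$ are at least $\theta$.

(c) All entries of $\Phi_B(r+NH,r)$ are positive.

**Lemma 2** ([2], [16], [17]). Let $Y$ be closed and convex, let $g:\mathbb R^n\to\mathbb R$ be convex, and let $x\in Y$ satisfy $g(x)\le0$. Given $v$, put $k=g(v)d/\|d\|^2$ with $d\in\partial g(v)$ if $g(v)>0$, and $k=0$ otherwise. For $0<\beta<2$, $v'=\Pi_Y(v-\beta k)$ and $\phi=v'-(v-\beta k)$,
$$\|v'-x\|^2\le\|v-x\|^2-\beta(2-\beta)\|k\|^2-\|\phi\|^2 .$$

## III. Main Results

### A. Problem Formulation

Consider
$$\min\ f(x)=\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ x\in X_i,\ \ i=1,\dots,N,\tag{1}$$
where $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex and need not be differentiable. Let $X_0$, $X^*$ and $f^*$ be the feasible set, the optimal set and the optimal value.

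**Assumption 2.** The sets $X_i$ are compact and convex, and $X_0\ne\emptyset$. There is a constant $R$ such that, on $U=\operatorname{conv}\bigcup_iX_i$,
$$\operatorname{dist}(x,X_0)\le R\max_i\max\{\operatorname{dist}(x,X_i),\,g_i^+(x)\}.\tag{2}$$

Condition (2) is the constraint regularity used in [1], [4] and [17]. It is listed as an assumption because compactness alone does not imply it, as two tangent discs show.

### B. Algorithm Development

With arbitrary subgradients $p_i(t)\in\partial f_i(x_i(t))$, the algorithm is
$$v_i(t)=\sum_jA_{ij}(t)x_j(t)-y_i(t),\tag{3a}$$
$$x_i(t+1)=\Pi_{X_i}\big(v_i(t)-\beta k_i(t)\big),\tag{3b}$$
$$u_i(t+1)=(1-\gamma)u_i(t)+\gamma\alpha(t+1)p_i(t+1),\tag{3c}$$
$$y_i(t+1)=\sum_jB_{ij}(t)y_j(t)+u_i(t+1)-u_i(t).\tag{3d}$$
Here $k_i(t)$ is the vector $k$ of Lemma 2 for $g_i$ and $v_i(t)$, while $0<\beta<2$ and $0<\gamma\le1$. The step-sizes $\alpha(t)\in(0,1]$ are nonincreasing. The initial values satisfy $x_i(0)\in X_i$ and $y_i(0)=u_i(0)=\alpha(0)p_i(0)$.

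For $\gamma=1$, this is exactly the algorithm of [1] with subgradients in place of gradients. A smaller $\gamma$ adds momentum and requires no further communication.

A unit pulse in $u_j(r)$ contributes $e_j$ to $y(r)$ and $\Phi_B(t,r+1)(B(r)-I)e_j$ to each later $y(t)$. Adding its effects on the weighted mean of the states leads to the following definition.

**Definition 1.** The *influence weight* of agent $j$ at time $r$ is $w_j(r)$, where
$$w^\circ(r)^T=\pi(r+1)^T+\sum_{t>r}\pi(t+1)^T\Phi_B(t,r+1)\big(B(r)-I\big),\tag{4}$$
$$w(r)=\gamma\sum_{k\ge0}(1-\gamma)^kw^\circ(r+k).\tag{5}$$

The series converge by Lemma 1(b), and $w=w^\circ$ when $\gamma=1$. On a periodic network the weights are periodic, and $w^\circ$ is the phase weight of [13, Definition 4.2].

### C. Main Theorems

Let $\tilde x_i(T)=\sum_{t=0}^T\alpha(t)x_i(t)\big/\sum_{t=0}^T\alpha(t)$. Call the step-sizes *admissible* if $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.

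**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that each agent $j$ either has $w_j(t)\ge0$ for all $t$ or has an $L$-smooth objective. Then there is a constant $C$, independent of $T$, the step-sizes and the initial states, such that
$$|f(\tilde x_i(T))-f^*|+\operatorname{dist}(\tilde x_i(T),X_0)\le C\,\mathcal E(T),\qquad \mathcal E(T)=\frac{1+\sum_{t=0}^T\alpha^2(t)}{\sum_{t=0}^T\alpha(t)}.\tag{6}$$
For admissible step-sizes, all $x_i(t)$ converge to a common point of $X^*$.

The choice $\alpha(t)=(t+1)^{-1/2}$ gives the rate $\mathcal O(\ln T/\sqrt T)$. The constant step-size $(T+1)^{-1/2}$ gives $\mathcal O(1/\sqrt T)$, which is the optimal dimension-free order for nonsmooth problems even with one agent [18].

The converse uses the admissible step-sizes
$$\alpha(t)=\alpha_0(t+t_*)^{-\sigma},\qquad \tfrac12<\sigma\le1,\quad t_*\ge1,\quad 0<\alpha_0\le1.\tag{7}$$

**Theorem 2.** Let Assumption 1 hold with period $P$, and suppose that $w_j(\tau)<0$ for some $j,\tau$. Then there are a number $T_0$ and a problem (1) in dimension $2P+2$ with the following properties.

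(a) All $X_i$ equal the same box, and $g_i\equiv-1$. The functions $f_i$, $i\ne j$, are linear, and $f_j$ is a maximum of finitely many linear functions. The origin is feasible but not optimal.

(b) For every step-size (7) with $t_*\ge T_0$, there is a nonempty open set of initial states from which $x_i(t)\to0$ for all $i$, whichever subgradients are selected.

Together, the two theorems answer the question of Section I.

**Corollary 1.** Let Assumption 1 hold with period $P$, and let $\mathcal S$ be a set of agents. The following statements are equivalent.

(a) Algorithm (3) converges to an optimal solution for all admissible step-sizes, all initial states, and all problems satisfying Assumption 2 whose objectives outside $\mathcal S$ are smooth.

(b) $w_j(t)\ge0$ for all $j\in\mathcal S$ and $0\le t<P$.

The last theorem evaluates the condition. We say that *communication is intermittent* if $(A(t),B(t))$ equals a fixed pair $(A,B)$ when $P$ divides $t$, and equals $(I,I)$ otherwise. In this case, let $\pi$ and $\mu$ be the stochastic vectors with $\pi^TA=\pi^T$ and $B\mu=\mu$.

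**Theorem 3.** Let Assumption 1 hold.

(a) All weights are nonnegative if the matrices are constant, or if every $A(t)$ is doubly stochastic.

(b) There is $\gamma_0>0$, depending only on $N,H,\nu$, such that all weights are nonnegative whenever $\gamma\le\gamma_0$. Periodicity is not required.

(c) Under intermittent communication, the weights of agent $j$ are nonnegative if and only if
$$\Gamma\,(\pi_j-\pi^T\mu)\le\pi_j,\qquad\text{where}\quad\Gamma=\frac{P\gamma}{1-(1-\gamma)^P}.\tag{8}$$

(d) If (8) fails, there is a piecewise linear problem in two variables $(a,b)$ that satisfies Assumption 2, has feasible set $\{0\}\times[-1,1]$ and unique solution $(0,-1)$, and has the following property. For the step-sizes (7) with $t_*=1$ and any sufficiently small $\alpha_0$, all agents converge to $(0,0)$ from *every* initial state with $\min_ib_i(0)\ge1/2$.

**Remark 1.** Suppose that $A$ is not doubly stochastic, so that $\pi_{\max}=\max_j\pi_j>\pi^T\mu$. For $\gamma=1$ we have $\Gamma=P$. Hence the algorithm of [1] solves all convex problems under intermittent communication exactly when
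$$P\le\frac{\pi_{\max}}{\pi_{\max}-\pi^T\mu}.$$
In general $P\gamma\le\Gamma\le1+P\gamma$, so the largest safe $\gamma$ is of order $1/P$. In particular, the constant $\gamma_0$ in (b) cannot be independent of the network.

## IV. Proofs of Main Theorems

### A. Road Map for Proofs of Main Theorems

1. Lemmas 3 and 4 express the mean motion through the influence weights, up to a telescoping term.
2. Lemma 5 controls consensus and feasibility without smoothness. Convexity then gives the remaining error the sign of the weights, which proves Theorem 1.
3. Lemma 6 designs subgradients that, together with the projection, turn the state of one agent into a clock.
4. Lemma 7 shows that a kink activated by a clock at the times of negative weight traps the iterates. This gives Theorem 2 and Theorem 3(d).

Below, $C$ and $\mathcal O(\cdot)$ involve constants that are independent of time, the step-sizes and the initial states. In the counterexamples they are also independent of the small parameter $\delta\le1$.

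### B. Preparatory Works

**Lemma 3.** There is a constant $h_*>0$, depending only on $N,H,\nu$, such that
$$w(t)=c(t)\mathbf 1+h(t)-h(t+1),\qquad\theta\le c(t)\le1,\quad|h_j(t)|\le h_*,\tag{9}$$
and $w_j(t)\ge\theta-2\gamma h_*$. Moreover, every bounded scalar sequence $E$ satisfies
$$\Big|\sum_{t=t_1}^{t_2}\alpha(t)\big(w_j(t)-c(t)\big)E(t)\Big|\le3h_*\alpha(t_1)\sup|E|+h_*\sum_{t=t_1}^{t_2-1}\alpha(t)|E(t+1)-E(t)|.\tag{10}$$

The next lemma extends an identity from [13, proof of Lemma 6.2] to nonperiodic networks, varying step-sizes and momentum. Put $\bar y(t)=\pi(t+1)^Ty(t)$.

**Lemma 4.** There are $\lambda\in(\lambda_0,1)$, matrices $\mathcal K(t,r)$ and vectors $\kappa(t,r)$ of norm at most $C\lambda^{t-r}$, depending only on the network and $\gamma$, such that for arbitrary inputs $p$,
$$y(t)=\sum_{r=0}^t\mathcal K(t,r)\alpha(r)p(r),\tag{11}$$
$$\bar y(t)=\alpha(t)w(t)^Tp(t)+q(t)-q(t+1),\qquad q(t)=\sum_{r=0}^t\kappa(t,r)^T\alpha(r)p(r).\tag{12}$$

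Let $\hat\alpha(t)=\sum_{r=0}^t\lambda^{t-r}\alpha(r)$. Subgradients are bounded on $U$, so $y_i(t)$, $q(t)$ and $q(t+1)$ are all $\mathcal O(\hat\alpha(t))$. Define
$$\bar x(t)=\pi(t)^Tx(t),\qquad s(t)=\Pi_{X_0}(\bar x(t)),\qquad z_i(t)=\sum_jA_{ij}(t)x_j(t),$$
and let $\psi_i(t)=x_i(t+1)-z_i(t)$. Unrolling $x(t+1)=A(t)x(t)+\psi(t)$ and using Lemma 1(a) gives
$$\bar x(t+1)-\bar x(t)=\pi(t+1)^T\psi(t),\qquad\|x_i(t)-\bar x(t)\|\le C\lambda^t+C\sum_{r<t}\lambda^{t-r}\max_l\|\psi_l(r)\|.\tag{13}$$
Relations (11)–(13) also hold in each coordinate separately.

Finally, let $\phi_i(t)=x_i(t+1)-v_i(t)+\beta k_i(t)$, and set
$$V(t,x)=\sum_i\pi_i(t)\|x_i(t)-x\|^2,\qquad\rho^2(t)=\sum_i\big(\|k_i(t)\|^2+\|\phi_i(t)\|^2\big),$$
$$\Delta(t)=\hat\alpha(t)+\|s(t+1)-s(t)\|+\max_i\|x_i(t)-s(t)\|+\max_i\|x_i(t+1)-x_i(t)\|.$$

**Lemma 5.** Under Assumptions 1 and 2, for every $x\in X_0$,
$$V(t+1,x)\le V(t,x)-2\langle\bar y(t),s(t)-x\rangle+C\hat\alpha(t)\Delta(t)-\theta\beta(2-\beta)\rho^2(t).\tag{14}$$
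Furthermore,
$$\sum_{t=0}^T\Delta^2(t)\le C\Big(1+\sum_{t=0}^T\alpha^2(t)\Big).\tag{15}$$

We now prepare the counterexamples. The step-sizes (7) satisfy
$$0\le\alpha(r)-\alpha(t)\le\frac{t-r}{r+t_*}\alpha(t)\le\frac{(1+t-r)^2}{t+t_*}\alpha(t),\qquad r\le t,\tag{16}$$
and hence $\hat\alpha(t)\le C\alpha(t)$.

The *response* to a prescribed bounded input is the output $Y$ of (3c)–(3d) with $\alpha\equiv1$. Suppose that, in some coordinate, the actual subgradients up to time $t$ differ from the prescribed input by at most $\delta$. Then (11) and (16) give, in that coordinate,
$$|y_i(t)-\alpha(t)Y_i(t)|\le C\Big(\delta+\frac1{t+t_*}\Big)\alpha(t).\tag{17}$$

**Lemma 6.** Let the network have period $P$ and $N\ge2$. Fix an agent $j$, put $\ell=2P$, and index the coordinates of $\mathbb R^\ell$ modulo $\ell$. For every sufficiently small $\varepsilon>0$, there are an $\ell$-periodic sequence $S(t)\in\mathbb R^\ell$, a vector $\hat S$ in the convex hull of its values, and vectors $S_i\in\mathbb R^\ell$, $i\ne j$, with the following properties.

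(a) $S^k(k)>S^k(l)$ whenever $l\not\equiv k\pmod\ell$.

(b) Let $Y$ be the response to the input $p_j(0)=\hat S$, $p_j(t)=S(t)$ for $t\ge1$, and $p_i\equiv S_i$ for $i\ne j$. Then $Y_j^k(t)=-2\varepsilon$ if $k\equiv t+1$, and $Y_i^k(t)\ge8\varepsilon$ for all other triples $(i,k,t)$.

For the last lemma, let $\ell$ be any period of the network and let $w_j(\tau)<0$. Fix $\eta\in(0,1]$ so small that
$$m=-\frac1\ell\Big(w_j(\tau)+\eta\sum_{t=0}^{\ell-1}w_j(t)\Big)>0.$$
Consider a problem in $x=(a,b)\in\mathbb R^{n-1}\times\mathbb R$ with $g_i\equiv-1$ and $X_i=Z_i\times[-1,1]$. Suppose that $f_i$ does not depend on $b$ for $i\ne j$, and that
$$f_j(a,b)=f^0(a)+\delta\big(\eta b+(b+\hat a)^+\big),\tag{18}$$
where $f^0$ is convex and $\hat a$ is a coordinate of $a$ that is nonnegative on $Z_j$.

**Lemma 7.** Fix $\xi\ge0$ and $\varepsilon>0$. There is $\delta_0>0$ such that each $\delta\in(0,\delta_0]$ admits $\alpha_1>0$ with the following property. Suppose that a run uses step-sizes (7) with $\alpha(0)\le\alpha_1$, starts with $\min_ib_i(0)\ge1/2$, and satisfies, for all $t\ge\alpha(0)^{-1/2}$,
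$$\hat a_j(t)\ge(\xi+\varepsilon)\alpha(t)\ \text{ if }t\equiv\tau\ (\mathrm{mod}\ \ell),\qquad\hat a_j(t)\le\xi\alpha(t)\ \text{ otherwise}.\tag{19}$$
Then $b_i(t)\to0$ for all $i$. The numbers $\delta_0,\alpha_1$ do not depend on $f^0$, the sets $Z_i$, or the other objectives.

### C. Proof of Theorem 1

Fix $x^*\in X^*$ and define
$$F_j(t)=f_j(s(t))-f_j(x^*),\qquad D_j(t)=\langle p_j(t),x_j(t)-x^*\rangle-f_j(x_j(t))+f_j(x^*).$$
Both sequences are bounded, and $D_j(t)\ge0$ by convexity. Since $f_j$ is Lipschitz on $U$,
$$\langle p_j(t),s(t)-x^*\rangle=F_j(t)+D_j(t)+\mathcal O(\Delta(t)),\qquad|F_j(t+1)-F_j(t)|\le C\Delta(t).\tag{20}$$

Fix $t_1\le t_2$. Sums over $t$ run from $t_1$ to $t_2$ unless indicated otherwise. Put
$$\mathcal R=\hat\alpha(t_1)+\hat\alpha(t_2)+\sum_t\Delta^2(t).$$
Substitute (12) and (20) into $\sum_t\langle\bar y(t),s(t)-x^*\rangle$. The remainders in (20) contribute $\mathcal O(\mathcal R)$, because $\alpha\le\Delta$ and the weights are bounded. Three groups of terms are left.

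The terms containing $q$ add up to
$$\langle q(t_1),s(t_1)-x^*\rangle-\langle q(t_2+1),s(t_2)-x^*\rangle+\sum_{t=t_1}^{t_2-1}\langle q(t+1),s(t+1)-s(t)\rangle=\mathcal O(\mathcal R).$$

For the terms containing $F_j$, apply (10). Since $s(t)$ is feasible and $c(t)\ge\theta$,
$$\sum_t\sum_j\alpha(t)w_j(t)F_j(t)\ge\theta\sum_t\alpha(t)\big(f(s(t))-f^*\big)-C\mathcal R.$$

For the terms containing $D_j$, we claim that
$$\sum_t\alpha(t)w_j(t)D_j(t)\ge-C\mathcal R.\tag{21}$$
If agent $j$ has nonnegative weights, every summand is nonnegative. Otherwise $f_j$ is $L$-smooth, so $D_j(t)$ is a Lipschitz function of $x_j(t)\in U$. Then $|D_j(t+1)-D_j(t)|\le C\Delta(t)$, and (21) follows from (10) and $c(t)D_j(t)\ge0$.

Summing (14) now yields
$$V(t_2+1,x^*)+2\theta\sum_t\alpha(t)\big(f(s(t))-f^*\big)\le V(t_1,x^*)+C\mathcal R.\tag{22}$$

Take $t_1=0$ and $t_2=T$, and let $\tilde s(T)\in X_0$ be the $\alpha$-weighted average of $s(0),\dots,s(T)$. Convexity, (22) and (15) give $0\le f(\tilde s(T))-f^*\le C\mathcal E(T)$. Also,
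$$\|\tilde x_i(T)-\tilde s(T)\|\le\frac{\sum_t\alpha(t)\Delta(t)}{\sum_t\alpha(t)}\le C\mathcal E(T).$$
These two bounds prove (6).

For admissible step-sizes, (15) gives $\sum_{t\ge0}\Delta^2(t)<\infty$. Letting $t_2\to\infty$ and then $t_1\to\infty$ in (22) shows that $\limsup_tV(t,x^*)\le\liminf_tV(t,x^*)$. Thus $V(t,x^*)$ converges for every $x^*\in X^*$.

Inequality (22) also gives $\liminf_tf(s(t))=f^*$. By compactness, a subsequence of $s(t)$ tends to some $s^*\in X^*$. Along it, $V(t,s^*)\to0$ because $\Delta(t)\to0$. Hence the whole sequence $V(t,s^*)$ tends to zero, and $\pi_i(t)\ge\theta$ implies $x_i(t)\to s^*$. ∎

### D. Proof of Theorem 2

A negative weight requires $N\ge2$. Take $\ell=2P$ and the vectors of Lemma 6, with $8\varepsilon\le\theta$. Let $\eta$ be as in Lemma 7. On the common box of points
$$x=(a,a',b)\in[0,1]^\ell\times[0,1]\times[-1,1],$$
define $f_i(x)=\langle S_i,a\rangle+a'$ for $i\ne j$, and
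$$f_j(x)=\max\Big\{\langle\hat S,a\rangle+\delta a',\ \max_l\langle S(l),a\rangle\Big\}+a'+\delta\big(\eta b+(b+a^\tau)^+\big).\tag{23}$$
Since $f(0,0,-1)=-\delta\eta<0=f(0)$, part (a) holds.

Call the coordinates of $(a,a')$ the *clock coordinates*. Prescribe the input of Lemma 6(b) for $a$, and the constant input $1$ at all agents for $a'$. The response in the coordinate $a'$ is $N\mu(t)$, whose entries are at least $8\varepsilon$.

Choose $\delta$ small and then $T_0$ large, so that the right side of (17) is at most $\varepsilon\alpha(t)/2$ and Lemma 7 applies with $\xi=0$. The latter is possible because $\alpha(0)\le T_0^{-1/2}$.

Consider the initial states for which:

- every $b_i(0)$ lies in $(1/2,1)$;
- every clock coordinate lies in $(0,\varepsilon\alpha(0)/2)$;
- the first form in the maximum in (23) is strictly the largest at $x_j(0)$.

This set is open. It is nonempty because $a_j(0)$ can be taken arbitrarily small compared with $a'_j(0)$.

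We prove by induction that, for $t\ge1$,
$$\varepsilon\alpha(t-1)\le a_j^{\,t\bmod\ell}(t)\le3\varepsilon\alpha(t-1),\quad\text{and all other clock coordinates of all agents are }0.\tag{24}$$
Fix $t\ge0$ and assume (24) at times $1,\dots,t$.

First we identify the subgradients. At time $0$ only the first form in (23) is active. At a time $r\in[1,t]$, Lemma 6(a) shows that $\langle S(r),a\rangle$ is the only active form among the $\langle S(l),a\rangle$. Since $\hat S$ is a convex combination of the $S(l)$, the first form cannot exceed it, and can equal it only if $\hat S=S(r)$. Thus, up to time $t$, every possible subgradient differs from the prescribed input by at most $\delta$ in each clock coordinate.

By (17), in the coordinate $k\equiv t+1$ of agent $j$,
$$\tfrac32\varepsilon\alpha(t)\le-y_j^k(t)\le\tfrac52\varepsilon\alpha(t).$$
The corresponding coordinate of $z_j(t)$ is zero if $t\ge1$, and lies in $[0,\varepsilon\alpha(0)/2]$ if $t=0$. This gives the two inequalities of (24) at time $t+1$.

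In every other clock coordinate of every agent, the tracker is at least $\frac{15}2\varepsilon\alpha(t)$. The corresponding coordinate of $z_i(t)$ is at most $6\varepsilon\alpha(t)$, since $\alpha(t-1)\le2\alpha(t)$ for $t\ge1$. The projection therefore returns zero, which completes the induction.

By (24), all clock coordinates tend to zero, and (19) holds with $\hat a=a^\tau$ and $\xi=0$. Lemma 7 gives $b_i(t)\to0$. ∎

### E. Proof of Theorem 3

Part (b) follows from Lemma 3 with $\gamma_0=\min\{1,\theta/(2h_*)\}$.

For (c), note that $\pi(t)=\pi$. If $P$ does not divide $r$, then $B(r)=I$ and $w^\circ(r)=\pi$. If $P$ divides $r$, each power $B^k$, $k\ge0$, occurs $P$ times in (4). Hence
$$w^\circ(r)^T=\pi^T+P\pi^T\sum_{k\ge0}B^k(B-I)=\pi^T-P\big(\pi^T-(\pi^T\mu)\mathbf 1^T\big).$$
Let $k\in\{0,\dots,P-1\}$ satisfy $k\equiv-r\pmod P$. Then (5) gives
$$w_j(r)=\pi_j-\Gamma(1-\gamma)^k(\pi_j-\pi^T\mu).$$
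This is positive if $\pi_j\le\pi^T\mu$, and otherwise it is smallest at $k=0$. Part (c) follows.

For (a), constant matrices correspond to $P=1$, where $w_j=\pi^T\mu>0$. If every $A(t)$ is doubly stochastic, then $\pi(t)=\mathbf 1/N$, the series in (4) vanishes, and $w_j=1/N$.

For (d), failure of (8) implies $N,P\ge2$ and $w_j(0)<0$. We use Lemma 7 with $\ell=P$ and $\tau=0$. Let $g_i\equiv-1$ for all $i$. For $i\ne j$ take $f_i=0$ and $X_i=\{0\}\times[-1,1]$, and let
$$X_j=[0,1]\times[-1,1],\qquad f_j(a,b)=-a+\delta\big(\eta b+(b+a)^+\big).$$
Assumption 2 holds with $R=1$, and $(0,-1)$ is the unique solution.

In the coordinate $a$, the response to the constant input $-e_j$ is $-\Phi_B(t,0)e_j=-\mu+\mathcal O(\lambda^t)$. Since $a_i(t)=0$ for $i\ne j$, estimate (17) gives
$$a_j(t+1)=\Pi_{[0,1]}\Big(A_{jj}(t)a_j(t)+\alpha(t)\big[\mu_j+\mathcal O\big(\delta+(t+1)^{-1}\big)\big]\Big).$$

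Strong connectivity implies $A_{jj}<1$. Thus the recursion $a^\circ(t+1)=A_{jj}(t)a^\circ(t)+\mu_j$ has a unique $P$-periodic solution, which is positive. Its values $a^\circ(1),\dots,a^\circ(P)$ increase in steps of $\mu_j$.

For small $\alpha_0$, we have $\alpha(t)a^\circ(t)\in[0,1]$. By (16) and nonexpansiveness of the projection, the error $E(t)=|a_j(t)-\alpha(t)a^\circ(t)|$ satisfies
$$E(t+1)\le A_{jj}(t)E(t)+C\big(\delta+(t+1)^{-1}\big)\alpha(t).$$
Unrolling and using (16) again,
$$E(t)\le CA_{jj}^{\,t/P}+C\big(\delta+(t+1)^{-1}\big)\alpha(t).$$
For $t\ge\alpha_0^{-1/2}$ we have $\alpha(t)\ge t^{-2}(t+1)^{-1}$. Choosing first $\delta$ and then $\alpha_0$ small therefore gives $E(t)\le\mu_j\alpha(t)/3$ at all these times. Hence $a_j(t)\to0$, and (19) holds with $\xi=a^\circ(P-1)+\mu_j/3$ and $\varepsilon=\mu_j/3$. Lemma 7 completes the proof. ∎

## V. Examples

The following values are exact. In Cases A and B, the agents communicate every $P$ steps over a connected undirected graph, with the degree-based matrices proposed in [1]. Thus $A_{ij}=1/d_i$ and $B_{ij}=1/d_j$ on edges and loops, where $d_i$ counts the neighbors of $i$ including itself. Then $\pi_i=\mu_i=d_i/\sum_ld_l$. For a nonregular graph, (8) holds at every agent exactly when
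$$\Gamma\le\frac{d_{\max}\sum_id_i}{d_{\max}\sum_id_i-\sum_id_i^2}.\tag{25}$$

***Case A: a path with three nodes.*** Here $d=(2,3,2)$, and the bound in (25) is $21/4$. With $\gamma=1$, every convex problem satisfying Assumption 2 is solved if $P\le5$. For each $P\ge6$, a single kink in the objective of the middle agent can produce a non-optimal limit.

***Case B: a star with $N\ge3$ nodes and $P=2$.*** The bound in (25) is
$$\frac{N(3N-2)}{2(N-1)(N-2)}.$$
With $\gamma=1$, all convex problems are solved exactly when $N\le9$. Only the hub can have a negative weight, so the leaves may always have nonsmooth objectives. The bound exceeds $3/2$ for all $N$, and $\Gamma=2/(2-\gamma)$. Hence $\gamma=2/3$ restores convergence on stars of every size.

***Case C: strong connectivity at every step.*** The period-two networks in [13, Theorem 3.1 and Remark 4.3] are strongly connected at each step, have a constant doubly stochastic $B$, and have the weight $1/N-16/21<0$. Theorem 2 applies to them with $\gamma=1$. The failure therefore does not depend on steps without communication.

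## VI. Conclusion

On a periodic network, an agent in the constrained push-pull algorithm may use an arbitrary convex objective exactly when its influence weights are nonnegative. The sufficiency statement, the convergence rate and the correction by momentum hold for all uniformly jointly strongly connected sequences. Necessity has been proved only for periodic networks, and the exact condition for general nonperiodic sequences remains open. Outside intermittent communication, no attempt has been made to optimize the dependence of $\gamma_0$ on the network.

## Appendix

**Proof of Lemma 3.** Define
$$c^\circ(r)=\pi(r+1)^T\mu(r)\in[\theta,1],\qquad h^\circ(r)^T=\sum_{t\ge r}\pi(t+1)^T\Phi_B(t,r)\big(I-\mu(r)\mathbf 1^T\big).$$
The columns of $I-\mu(r)\mathbf 1^T$ sum to zero, so Lemma 1(b) gives a uniform bound $|h_j^\circ(r)|\le h_*$. Since $B(r)(I-\mu(r)\mathbf 1^T)=(I-\mu(r+1)\mathbf 1^T)B(r)$,
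$$h^\circ(r)^T=\pi(r+1)^T-c^\circ(r)\mathbf 1^T+h^\circ(r+1)^TB(r).\tag{26}$$
Since $\mathbf 1^T(B(r)-I)=0$, definition (4) reads
$$w^\circ(r)^T=\pi(r+1)^T+h^\circ(r+1)^T\big(B(r)-I\big).\tag{27}$$
Therefore $w^\circ(r)=c^\circ(r)\mathbf 1+h^\circ(r)-h^\circ(r+1)$.

Let $c$ and $h$ be obtained from $c^\circ$ and $h^\circ$ by the averaging in (5). Then (9) holds. The identity $h(t)-h(t+1)=\gamma(h^\circ(t)-h(t+1))$ gives $w_j(t)\ge\theta-2\gamma h_*$.

Finally, with $J(t)=\alpha(t)E(t)$, the sum in (10) equals
$$h_j(t_1)J(t_1)-h_j(t_2+1)J(t_2)+\sum_{t=t_1}^{t_2-1}h_j(t+1)\big(J(t+1)-J(t)\big).$$
Inequality (10) follows from
$$|J(t+1)-J(t)|\le\alpha(t)|E(t+1)-E(t)|+\big(\alpha(t)-\alpha(t+1)\big)\sup|E|.\qquad∎$$

**Proof of Lemma 4.** The difference $\check y=y-u$ satisfies
$$\check y(0)=0,\qquad\check y(t+1)=B(t)\check y(t)+(B(t)-I)u(t),\qquad\mathbf 1^T\check y(t)=0.$$
Thus $y(t)=u(t)+\sum_{r<t}\Phi_B(t,r+1)(B(r)-I)u(r)$. Together with (3c) and Lemma 1(b), this proves (11) for any $\lambda$ with $\max\{\lambda_0,1-\gamma\}<\lambda<1$.

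Relations (26) and (27) give
$$\bar y(t)=w^\circ(t)^Tu(t)+h^\circ(t)^T\check y(t)-h^\circ(t+1)^T\check y(t+1).$$
Set $u(-1)=u(0)$, so that (3c) also holds for $t=-1$. Since $\gamma w^\circ(t)=w(t)-(1-\gamma)w(t+1)$,
$$w^\circ(t)^Tu(t)=\alpha(t)w(t)^Tp(t)+\frac{1-\gamma}\gamma\big(w(t)^Tu(t-1)-w(t+1)^Tu(t)\big).$$
Hence (12) holds with
$$q(t)=h^\circ(t)^T\check y(t)+\frac{1-\gamma}\gamma w(t)^Tu(t-1).$$
This has the stated form because $h^\circ$ and $w$ are bounded. ∎

**Proof of Lemma 5.** We have $\|y_i(t)\|\le C\hat\alpha(t)$ and $\|z_i(t)-s(t)\|\le\Delta(t)$. Expanding the square and using convexity of $\|\cdot\|^2$,
$$\|v_i(t)-x\|^2\le\sum_jA_{ij}(t)\|x_j(t)-x\|^2-2\langle y_i(t),s(t)-x\rangle+C\hat\alpha(t)\Delta(t).$$
Apply Lemma 2, multiply by $\pi_i(t+1)\ge\theta$, and sum over $i$. Since $\beta(2-\beta)\le1$, this gives (14).

Let $D(t)=\max_i\|x_i(t)-\bar x(t)\|$. The points $v_i(t)$ and $\bar x(t)$ lie in a fixed compact convex set, on which the subgradients of all $g_i$ are bounded by some $M$. The definition of $k_i(t)$ gives $g_i^+(v_i(t))\le M\|k_i(t)\|$. Consequently,
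$$g_i^+(\bar x(t))\le C\big(\rho(t)+D(t)+\hat\alpha(t)\big),\qquad\operatorname{dist}(\bar x(t),X_i)\le D(t).$$
By (2), $\|\bar x(t)-s(t)\|\le C(\rho(t)+D(t)+\hat\alpha(t))$.

Moreover, $\psi_i=\phi_i-y_i-\beta k_i=\mathcal O(\rho+\hat\alpha)$. By (13) and nonexpansiveness of $\Pi_{X_0}$, the same bound holds for $s(t+1)-s(t)$. Also $\|x_i(t+1)-x_i(t)\|\le2D(t)+\|\psi_i(t)\|$. Hence $\Delta\le C(\rho+D+\hat\alpha)$.

Write $|E|_T=(\sum_{t=0}^TE^2(t))^{1/2}$. Young's convolution inequality gives $|\hat\alpha|_T\le C|\alpha|_T$. Applying it to (13) as well, we obtain
$$|\Delta|_T\le C\big(1+|\alpha|_T+|\rho|_T\big).\tag{28}$$

Since $V(t,x)=V(t,\bar x(t))+\|\bar x(t)-x\|^2$, the point $s(t)$ minimizes $V(t,\cdot)$ on $X_0$. Taking $x=s(t)$ in (14) thus gives
$$V(t+1,s(t+1))\le V(t,s(t))+C\hat\alpha(t)\Delta(t)-\theta\beta(2-\beta)\rho^2(t).$$
Summation, the Cauchy–Schwarz inequality and (28) yield
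$$|\rho|_T^2\le C+C|\alpha|_T\big(1+|\alpha|_T+|\rho|_T\big).$$
Therefore $|\rho|_T^2\le C(1+|\alpha|_T^2)$, and (28) proves (15). ∎

**Proof of Lemma 6.** Extend the matrices periodically to all integer times. Let $Q(t)$ be $B(t)$ without row and column $j$. Let $B_{*j}(t)$ be column $j$ of $B(t)$ without entry $j$. By Lemma 1(c), every product of $NH$ consecutive matrices $Q(t)$ has column sums smaller than one. By periodicity, long products decay geometrically.

*Step 1: prescribing the tracker of agent $j$.* Given an $\ell$-periodic scalar sequence $\vartheta$, define the $\ell$-periodic vector $Y(t)\in\mathbb R^N$ by
$$Y_j(t)=\vartheta(t),\qquad\big(Y_i(t)\big)_{i\ne j}=\sum_{r<t}Q(t-1)\cdots Q(r+1)B_{*j}(r)\vartheta(r).\tag{29}$$
Put $G(t)=\mathbf 1^TY(t)-\sum_{i\ne j}Y_i(0)$, so that $G(0)=Y_j(0)$. Then
$$Y(t+1)=B(t)Y(t)+\big(G(t+1)-G(t)\big)e_j.$$
Indeed, the entries $i\ne j$ agree by (29), and both sides have the same sum.

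Set
$$S(t)=G(t)+\frac{1-\gamma}\gamma\big(G(t)-G(t-1)\big),\qquad\hat S=G(0),\qquad S_i=Y_i(0).$$
The input in (b) then produces $u_j(t)=G(t)$ and $u_i(t)=Y_i(0)$ for $i\ne j$, so its response is $Y$. Furthermore, $\hat S=\gamma\sum_{r\ge0}(1-\gamma)^rS(-r)$ is a convex combination whose coefficients do not depend on $\vartheta$.

For the coordinate $k$, apply this construction with
$$\vartheta(t)=\begin{cases}-2\varepsilon,&t\equiv k-1,\\ \Lambda,&t\equiv k,\\ 1,&\text{otherwise},\end{cases}$$
where $\Lambda\ge1$ and $0\le\varepsilon\le1/8$.

*Step 2: choice of $\Lambda$.* Let $Z(t)\ge0$ be the vector (29) for the indicator sequence of $t\equiv k$, and put $W_r=\mathbf 1^TZ(k+r)$. For $0\le r\le\ell-2$,
$$W_{r+1}=W_r-[B(k+r)Z(k+r)]_j.$$
Since $B_{jj}(k)>0$, it follows that $W_0>W_1\ge\dots\ge W_{\ell-1}$.

Up to an additive constant common to all times, the coefficient of $\Lambda$ in $S(k)$ is
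$$W_0+\frac{1-\gamma}\gamma(W_0-W_{\ell-1})\ge W_0.$$
For $1\le r<\ell$, its coefficient in $S(k+r)$ is
$$W_r+\frac{1-\gamma}\gamma(W_r-W_{r-1})\le W_r<W_0.$$
The remaining terms are bounded uniformly in $\varepsilon$. Thus (a) holds for all $k$ once $\Lambda$ is large. Fix such a $\Lambda$.

*Step 3: choice of $\varepsilon$.* The assertions in (b) about agent $j$ hold by construction. Fix $i\ne j$ and $t$. By Lemma 1(c), there is a time-respecting path from $j$ that is at $i$ at time $t-P$. Let $r$ be the time of its last visit to $j$.

Extending this path by loops at $i$ shows that the coefficient of $\vartheta(r)$ in $Y_i(t)$ is positive. Shifting the path by $P$ shows the same for $\vartheta(r+P)$. At most one of $r$ and $r+P$ is congruent to $k-1$ modulo $2P$. Hence $Y_i(t)>0$ when $\varepsilon=0$.

There are finitely many triples $(i,k,t\bmod\ell)$. By continuity, $Y_i^k(t)\ge8\varepsilon$ for all of them when $\varepsilon$ is small. ∎

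**Proof of Lemma 7.** In this proof, $y,q,p,\psi$ refer to the coordinate $b$, and $\bar b(t)=\pi(t)^Tb(t)$. We have $p_i=0$ for $i\ne j$ and $p_j(t)=\delta(\eta+\iota(t))$, where $\iota(t)\in[0,1]$. Here $\iota(t)=1$ if $b_j(t)+\hat a_j(t)>0$, and $\iota(t)=0$ if this sum is negative.

By Lemma 4 and (16), $y_i(t)$ and $q(t)$ are $\mathcal O(\delta\alpha(t))$. All agents project $b$ onto the same interval, so $|\psi_i(t)|\le|y_i(t)|$. Thus (13) gives
$$|b_i(t)-\bar b(t)|\le C\lambda^t+C\delta\alpha(t),\qquad|\bar b(t+1)-\bar b(t)|\le C\delta\alpha(t).\tag{30}$$

Put $t_1=\lceil\alpha(0)^{-1/2}\rceil$. For $t\ge t_1$, (16) gives
$$\alpha(t)\ge t^{-2}(t+1)^{-1},\qquad\alpha(t)-\alpha(t+1)\le\alpha(t)/t_1.$$
Given $\delta$, take $\alpha_1$ so small that $t_1\ge\max\{3,\xi/\delta\}$ and $\lambda^t\le\delta\alpha(t)$ for all $t\ge t_1$. We may also ensure that $b_i(t_1)\ge\frac12-C\delta\alpha(0)t_1\ge0$.

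By the definition of $m$, there is an $\ell$-periodic sequence $\chi$ with
$$w_j(t)\big(\eta+1_{\{t\equiv\tau\}}\big)=-m+\chi(t)-\chi(t+1).$$
Define
$$\zeta(t)=\bar b(t)-q(t)-\delta\alpha(t)\chi(t)+\xi\alpha(t).$$
By (30), there is a constant $K$, independent of $\delta$, such that for $t\ge t_1$,
$$|b_i(t)+\xi\alpha(t)-\zeta(t)|\le K\delta\alpha(t),\qquad|\zeta(t+1)-\zeta(t)|\le K\delta\alpha(t).\tag{31}$$
Choose $\delta_0\le1$ with $4K\delta_0<\varepsilon$.

*Lower bound.* We claim that $\zeta(t)\ge-3K\delta\alpha(t)$ for all $t\ge t_1$. This holds at $t_1$ by (31). Assume it at time $t$.

If $\zeta(t)\ge-K\delta\alpha(t)$, then $\zeta(t+1)\ge-2K\delta\alpha(t)\ge-3K\delta\alpha(t+1)$.

Otherwise, (31) gives
$$-(\xi+\varepsilon)\alpha(t)<b_i(t)<-\xi\alpha(t)\qquad\text{for all }i.$$
By (19), it follows that $\iota(t)=1_{\{t\equiv\tau\}}$. For small $\alpha_1$, no projection is active in the coordinate $b$ at this step. Hence $\bar b(t+1)=\bar b(t)-\bar y(t)$, and (12) yields
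$$\zeta(t+1)-\zeta(t)=\delta m\alpha(t)+\big(\delta\chi(t+1)-\xi\big)\big(\alpha(t)-\alpha(t+1)\big).$$
Decrease $\alpha_1$ so that $\delta mt_1\ge3K\delta+\delta\max|\chi|+\xi$. The right side is then at least $3K\delta(\alpha(t)-\alpha(t+1))$, which proves the claim at time $t+1$. Consequently, $\liminf_tb_i(t)\ge0$.

*Upper bound.* Fix $\varepsilon'>0$. For large $t$, the inequality $\bar b(t)>\varepsilon'$ implies, by (30), that all $b_i(t)$ and all values to be projected are positive. Then $\iota(t)=1$, and the projection can only decrease $b$. If this holds for $t_2\le t\le t_3$, then (12) and (10) with $E\equiv1$ give
$$\bar b(t_3+1)\le\bar b(t_2)-\delta\theta\sum_{t=t_2}^{t_3}\alpha(t)+C\alpha(t_2).$$
Since $\sum_t\alpha(t)=\infty$, every such excursion above $\varepsilon'$ ends. By (30) and the same inequality, the amount by which late excursions exceed $\varepsilon'$ tends to zero. Thus $\limsup_t\bar b(t)\le\varepsilon'$. As $\varepsilon'$ is arbitrary, (30) and the lower bound give $b_i(t)\to0$. ∎
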